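# MONOTONE COMPLEXITY OF THE SEARCH FOR HYPOTHESES AMONG INTERSECTIONS OF EXAMPLES

Claude

*Autonomous unpublished manuscript*

A JSM hypothesis is an intersection of positive examples that lies in no negative example. Kuznetsov showed that its existence, for $m$ positive and $k$ negative examples over $d$ descriptors, can be decided in $O(m^2kd)$ operations. His procedure is a monotone circuit. We prove, for polynomially related $m,k,d$, that no monotone circuit improves on it by more than a polylogarithmic factor. The same holds for the bound $m^rkd$ when a fixed number $r\ge2$ of supporting examples is required. Up to an arbitrarily small polynomial factor, the lower bound persists for randomized monotone circuits designed for one suitable list of negative examples. Corresponding bounds are obtained for polynomial cases of classification. Monotone circuit versions of the Hitting Set conjecture and of the ∀∀∃ Orthogonal Vectors hypothesis follow. No unproved assumptions are used.

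## §1. INTRODUCTION

The JSM method [2] looks for the cause of a property in the common part of objects that have it. When objects are sets of descriptors, a common part is an intersection. It is accepted as a hypothesis if no object lacking the property contains it. New objects are then classified by the hypotheses they contain.

Kuznetsov [1] proved that many problems about hypotheses are intractable. He also gave two polynomial algorithms. Write $U$ for the set of descriptors and $S^+,S^-$ for the positive and negative examples.

— The first decides whether a hypothesis exists. It compares every pairwise intersection with every negative example, in time $O(|U||S^+|^2|S^-|)$ [1, Theorem 2.2].

— The second classifies an object $P$ when there are no negative examples, in time $O(|P||S^+||U|)$ [1, §3].

Later work, such as [3,4], concerned the boundary between polynomial and intractable problems. Here we ask how far these two running times can be improved.

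Both algorithms apply only conjunction and disjunction to facts of the form "this descriptor is present" or "this descriptor is absent," and they use each fact in one polarity. They are therefore monotone circuits. We show that in this model both are optimal up to polylogarithmic factors, provided the sizes involved are polynomially related (and $|P|\le|U|/2$ for the second). For example, with $n$ descriptors and $n$ examples of each sign, detecting a hypothesis requires $n^4/(\log n)^{O(1)}$ gates. It requires $n^{4-\varepsilon}$ gates even if the monotone circuit is randomized and a suitable list of negative examples is known when it is built.

The restriction on the model is necessary. All intersections can be compared with all negative examples by $n$ products of $n\times n$ matrices. Fast matrix multiplication [5] thus gives nonmonotone circuits of size $O(n^{3.38})$.

Three earlier lines of work are close to ours.

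— Wegener [8] proved monotone lower bounds of the right order for computing *all* the comparisons as separate outputs. These do not apply to a circuit that returns one bit.

— The clique bounds of Razborov [6] and Alon and Boppana [7] do concern one bit. Triangle detection can be embedded in our problem, which gives $n^3/(\log n)^{O(1)}$. This is the best bound that we know how to obtain from earlier results.

— Choudhury, Limaye, Sreenivasaiah and Srinivasan [9] proved monotone lower bounds for the negation of Orthogonal Vectors: $n^{2-\varepsilon}$ in dimension $O(\log n)$, and $n^{r-\varepsilon}$ for $r$ lists in dimension $n^{\varepsilon}$. There all quantifiers over vectors are of one kind.

In our problems these quantifiers alternate, and the main bounds include the factor $d$. The underlying functions include the Hitting Set problem of Abboud, Vassilevska Williams and Wang [10] and the negation of the ∀∀∃ Orthogonal Vectors problem of Bringmann and Chaudhury [11].

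We use Razborov's method of approximations [6], with its sunflowers and random colorings, and a count in the spirit of Haken [12]. The new element is a record of the triples (tuple of positive examples, negative example, descriptor) that the circuit examines. The accepted input is built from unrecorded triples. On the rejected input, we rely on a tuple only if the example refuting it has been little examined. This makes the three factors multiply.

Section 2 gives the definitions and proves the main bound. Section 3 treats fixed negative examples and randomization. Section 4 deals with classification.

## §2. HYPOTHESES AND THE COMPLEXITY OF THEIR DETECTION

Let $|U|=d$, and let $S^+$ and $S^-$ be lists of $m$ and $k$ subsets of $U$. Different examples may have equal descriptions.

**Definition 2.1** [1]. A set $h\subseteq U$ is the *head of a hypothesis* if at least two positive examples contain $h$, the intersection of all such examples is $h$, and no negative example contains $h$. The positive examples containing $h$ *support* the hypothesis.

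For fixed $r\ge2$, problem $\mathrm{HYP}_r$ is the following.

*Given:* the bits $[u\in X]$ and $[u\notin Y]$ for $u\in U$, $X\in S^+$, $Y\in S^-$.

*Determine:* is there a hypothesis supported by at least $r$ examples?

The answer is yes exactly when some $r$ positive examples have an intersection that lies in no negative example. Problem $\mathrm{HYP}_2$ asks whether there is any hypothesis.

A *monotone circuit* has variables and constants as inputs, and binary gates $\wedge$ and $\vee$. Its size is the number of gates. We first study a version of the problem with $r\ge1$ matrices $a^1,\dots,a^r$ of size $m\times d$ and a matrix $b$ of size $k\times d$:

$$H_r(m,k,d)=\bigvee_{x\in[m]^r}\ \bigwedge_{z\in[k]}\ \bigvee_{u\in[d]}\ a^1_{x_1u}\wedge\dots\wedge a^r_{x_ru}\wedge b_{zu}.$$

Exhaustive search gives monotone circuits of size $O(m^rkd)$ for both $H_r$ and $\mathrm{HYP}_r$.

In §§2 and 3, the numbers $r$ and $\alpha\in(0,1]$ are fixed, $N$ is sufficiently large, and

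$$N^\alpha\le m,k,d\le N.\tag{1}$$

Logarithms are natural unless a base is shown. A constant $\ell\ge2$ will be chosen in each section. Put

$$L=\lceil\log^2N\rceil,\qquad s=2rL,\qquad M=(\ell+r)!\,L^{\ell+r}.$$

A probability is *negligible* if it is $e^{-\Omega(L)}$, with the implied constant depending only on the fixed parameters. A sum of $N^{O(1)}$ negligible probabilities is $o(1)$.

**Definition 2.2.** A *row* is a pair $(i,y)\in[r]\times[m]$, standing for row $y$ of $a^i$. A *column* is an element $u\in[d]$. A *cell* is a pair $(z,u)\in[k]\times[d]$, and it lies in *line* $z$ of $b$. These three kinds of elements are regarded as distinct.

A *term* is a set $T=\rho\cup K\cup E$, where $\rho$ contains at most one row of each matrix $a^i$, $K$ is a set of columns, and $E\subseteq[k]\times K$. It is *short* if $|K|+|E|\le\ell$. It is *total* if $|\rho|=r$, in which case we identify $\rho$ with a tuple $x\in[m]^r$.

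Distinct sets $T_1,\dots,T_p$, $p\ge2$, form a *sunflower* with *kernel* $T_0$ if all their pairwise intersections equal $T_0$. By the Erdős–Rado lemma [13], any family of more than $w!\,p^w$ sets of size at most $w$ contains a sunflower with $p$ members. In particular, any family of more than $M$ short terms contains one with $L$ members.

The kernel of a sunflower of terms is a term. We write $T_j=\rho_j\cup K_j\cup E_j$ and call the rows in $\rho_j\setminus\rho_0$ the *new rows* of $T_j$.

**Definition 2.3.** A *random coloring* gives each row $(i,y)$ an independent uniform color $\kappa_i(y)\in[s]$ and chooses, independently, a uniform injection $\zeta:[s]^r\to[k]$. The *refuting line* of a tuple $x$ is

$$z(x)=\zeta(\kappa_1(x_1),\dots,\kappa_r(x_r)).$$

**Lemma 2.1.** Let $T_1,\dots,T_L$ be a sunflower of terms whose kernel is not total. For each total $T_j$, let a set $Z^j\subseteq[k]$ of size at most $2k/3$ be given. Except with negligible probability, there is $J\subseteq[L]$ with $|J|\ge L/16$ such that:

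(i) among the new rows of the terms $T_j$, $j\in J$, no two rows of the same matrix have the same color;

(ii) $z(\rho_j)\notin Z^j$ whenever $j\in J$ and $T_j$ is total.

*Proof.* Reveal the colors of $\rho_0$. Then, for $j=1,\dots,L$, reveal the colors of the new rows of $T_j$. These rows have not occurred before. With conditional probability at least $1-rL/s=1/2$, none repeats a color already seen in its matrix.

Suppose this happens and $T_j$ is total. Take a matrix in which $\rho_0$ has no row. The color of $T_j$ in that matrix differs from that of every earlier total term. Hence $\zeta$ has not yet been revealed at the color tuple of $\rho_j$. Reveal it now. It avoids $Z^j$ with conditional probability at least $(k/3-L)/k\ge1/4$.

Thus each index succeeds with conditional probability at least $1/8$. Let $J$ be the set of successes. By Chernoff's inequality, $|J|<L/16$ has probability at most $e^{-L/64}$. □

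**Definition 2.4.** The *negative test* is obtained from a random coloring and independent uniform bits $\beta^i_{c,u}$, for $i\in[r]$, $c\in[s]$, $u\in[d]$. Put

$$a^i_{yu}=\beta^i_{\kappa_i(y),u},\qquad b_{\zeta(c_1,\dots,c_r),u}=1-\prod_{i=1}^r\beta^i_{c_i,u}.$$

Lines outside the image of $\zeta$ consist of ones.

The function $H_r$ is always zero on this test, because each tuple $x$ fails on line $z(x)$.

**Definition 2.5.** Let sets $Z_x\subseteq[k]$ of size at most $2k/3$ be given for all tuples $x$. A term $\rho\cup K\cup E$ is *admissible* if it is not total, or if all its cells lie in lines from $Z_\rho$. It *holds* on the test if:

(a) $a^i_{yu}=1$ for all $(i,y)\in\rho$ and $u\in K$;

(b) $b_{zu}=1$ for all $(z,u)\in E$;

(c) $z(\rho)\notin Z_\rho$, in case the term is total.

Both properties pass from a term to any term contained in it.

**Lemma 2.2.** Fix the sets $Z_x$. Every short admissible term holds with probability at least $2^{-r\ell}/3$. For every sunflower of $L$ short admissible terms, the probability that the kernel holds and no member holds is negligible.

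*Proof.* Fix a coloring for which a short admissible term $T$ satisfies (c), and take $u\in K$. We prescribe some of the bits $\beta$ in column $u$ so as to guarantee (a) and (b) in that column.

For each $(i,y)\in\rho$, prescribe $\beta^i_{\kappa_i(y),u}=1$. Next consider a cell of $T$ of the form $(\zeta(c_1,\dots,c_r),u)$. There is an $i$ such that $\rho$ has no row of color $c_i$ in $a^i$. Otherwise $T$ would be total and the cell would lie in line $z(\rho)$, contrary to admissibility and (c). Prescribe $\beta^i_{c_i,u}=0$ for such an $i$. Cells in other lines need no prescription.

These prescriptions are consistent. Over all columns they involve at most $r|K|+|E|\le r\ell$ bits. Since (c) has probability at least $1/3$, the first assertion follows.

Now take a sunflower. If its kernel is not total, obtain $J$ from Lemma 2.1 with $Z^j=Z_{\rho_j}$. If its kernel is total, there are no new rows. We need then consider only colorings for which the kernel satisfies (c), and we take $J=[L]$. In both cases (i) is true, and every $T_j$ with $j\in J$ satisfies (c).

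Call a cell *awkward* if it belongs to some $E_j\setminus E_0$ and its column is in $K_0$. At most $\ell L$ lines contain awkward cells. Put $p=\lceil L/(32\ell)\rceil$. The probability that $p$ of these lines lie in the image of $\zeta$ is at most $(\ell Ls^r/k)^p$, which is negligible. Assume that fewer do.

A line contains at most $\ell$ awkward cells, and each awkward cell belongs to just one $T_j$. Remove from $J$ every index whose term has an awkward cell in a line from the image of $\zeta$. At least $L/16-\ell(p-1)\ge L/32$ indices remain. The awkward cells of their terms all have value one.

For each remaining $j$, make the above prescriptions for $T_j$ in the columns of $K_j\setminus K_0$. Also prescribe $\beta^i_{\kappa_i(y),u}=1$ for its new rows $(i,y)$ and all $u\in K_0$. This involves at most $r\ell$ bits. If they take the prescribed values and the kernel holds, then $T_j$ holds.

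The sets $K_j\setminus K_0$ are disjoint. Together with (i), this shows that different indices involve disjoint sets of bits. Hence all the prescriptions fail with probability at most $(1-2^{-r\ell})^{L/32}$. □

**Theorem 2.3.** For fixed $r\ge1$ and $\alpha$, there is a constant $C$ such that, under (1) and for large $N$, every monotone circuit for $H_r(m,k,d)$ has size at least $m^rkd/\log^CN$.

*Proof.* Put $\ell=\lceil3(r+3)/\alpha\rceil$. Since $M$ is polylogarithmic in $N$, it suffices to rule out a circuit of size

$$S<\frac{m^rkd}{4M^2}.$$

We assign to each node a family of at most $M$ short terms. Variable $a^i_{yu}$ receives the single term $\{(i,y),u\}$, and variable $b_{zu}$ the single term $\{u,(z,u)\}$. The constant 1 receives the empty term, and the constant 0 the empty family.

We also maintain sets $R_{xz}\subseteq[d]$ of *marked* columns, initially empty. At every moment put

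$$Z_x=\{z:|R_{xz}|=\lceil d/2\rceil\}.$$

A tuple $x$ is *exhausted* when $|Z_x|=\lceil k/2\rceil$. The gates are processed in topological order.

*Step 1.* Form the *candidates*. At an $\vee$-gate, these are the terms of the two argument families. At an $\wedge$-gate, they are the unions of one term from each family, omitting unions with two rows of the same matrix.

*Step 2.* Delete the candidates that are not short.

*Step 3.* Examine the remaining candidates one at a time. A candidate that is not currently admissible has a total row set $x$ and a cell $(z,u)$ with $z\notin Z_x$. Delete it. Unless $x$ is exhausted, choose one such cell and add $u$ to $R_{xz}$.

*Step 4.* While more than $M$ terms remain, replace the members of a sunflower of $L$ terms by its kernel.

Each gate has at most $M^2$ candidates, and so at most $M^2$ markings and at most $M^2$ replacements. We always have $|R_{xz}|\le\lceil d/2\rceil$ and $|Z_x|\le\lceil k/2\rceil$.

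From now on, $R_{xz}$ and $Z_x$ denote the final sets. They are determined before any random choice is made. Since the sets $Z_x$ only grow, all terms that occur in Step 4 are admissible for the final sets.

*The output family is empty.* Apply Lemma 2.2 to the at most $SM^2\le N^{r+2}$ replacements. With probability $1-o(1)$, every replaced sunflower whose kernel holds has a member that holds.

On this event, any node with a term that holds has value one. This is clear for inputs. At a gate, undoing the replacements gives a candidate that holds. The terms from which it was formed then hold, and induction applies.

If the output family contained a term, the circuit would therefore accept the negative test with probability at least $2^{-r\ell}/3-o(1)>0$. This is impossible.

*The output family is not empty.* An exhausted tuple accounts for at least $kd/4$ markings. Since $SM^2<m^rkd/4$, some tuple $x$ is never exhausted. Fix it.

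Select every column and every cell independently with probability $\delta=d^{-1/3}$. Let $W$ be the set of selected columns. Let $E^*$ be the set of selected cells $(z,u)$ with $u\in W\setminus R_{xz}$, and put $\Pi=x\cup W\cup E^*$.

A given line contains no cell of $E^*$ with probability at most $(1-\delta^2)^{\lfloor d/2\rfloor}=o(1/k)$. A given term deleted in Step 2 is contained in $\Pi$ with probability at most $\delta^\ell\le N^{-r-3}$, and there are at most $N^{r+2}$ such terms. We can therefore fix $\Pi$ so that it has a cell in every line and contains no term deleted in Step 2.

Nor does $\Pi$ contain a term deleted in Step 3. Such a term would have row set $x$. Since $x$ is never exhausted, one of its cells $(z,u)$ would have $u\in R_{xz}$, and this cell is not in $E^*$.

Give the value one to the variables $a^i_{x_iu}$ with $i\in[r]$, $u\in W$, and to the variables $b_{zu}$ with $(z,u)\in E^*$. Give all other variables the value zero. Then $H_r=1$, as witnessed by $x$.

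Every node with value one has a term contained in $\Pi$. Indeed, this is true of the inputs, and it is preserved by Step 1. Steps 2 and 3 delete no subset of $\Pi$, and Step 4 replaces terms by subsets. So the output family is not empty, a contradiction. □

**Example.** Apply the procedure to exhaustive search, processing the lines in order for each tuple $x$. The innermost conjunctions give the terms $x\cup\{u,(z,u)\}$. On each of the first $\lceil k/2\rceil$ lines, the first $\lceil d/2\rceil$ of these terms are deleted and marked, and the rest pass Step 3. After that $x$ is exhausted. The next line, and hence the conjunction over all lines, receives the empty family. The proof shows that every correct circuit of size $N^{O(1)}$ must likewise exhaust every tuple, for a suitable constant $\ell$.

**Corollary 2.4.** For fixed $r\ge2$ and under (1), the monotone complexity of $\mathrm{HYP}_r$ lies between $m^rkd/(\log N)^{O(1)}$ and $O(m^rkd)$.

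*Proof.* Put $\lambda=\lceil\log_2N\rceil$. We obtain $H_r(\lfloor m/r\rfloor,k-r\lambda,d-2r\lambda)$ by fixing some inputs of $\mathrm{HYP}_r$.

The descriptors are the columns, together with auxiliary descriptors $(i,j,e)$ for $i\in[r]$, $j\in[\lambda]$, $e\in\{0,1\}$. Row $(i,y)$ gives a positive example containing:

— the columns $u$ with $a^i_{yu}=1$;

— the descriptors $(i,j,e)$ for which $e$ is the $j$th binary digit of $y-1$;

— all descriptors $(i',j,e)$ with $i'\ne i$.

Any remaining positive examples are empty. Line $z$ gives the negative example $U\setminus\{u:b_{zu}=1\}$. The other negative examples are $Y_{ij}=U\setminus\{(i,j,0),(i,j,1)\}$.

Two examples from the same matrix $a^i$ differ in some digit $j$, so their intersection lies in $Y_{ij}$. A successful choice of $r$ examples must therefore take one from each matrix. The intersection of such a choice $x$ lies in no $Y_{ij}$. It escapes the negative example of line $z$ exactly when $a^1_{x_1u}\cdots a^r_{x_ru}b_{zu}=1$ for some $u$. Now apply Theorem 2.3 with $\alpha/2$ in place of $\alpha$. □

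The negation of $H_2(n,n,d)$ is the ∀∀∃ Orthogonal Vectors problem. Taking $d=\lceil n^\alpha\rceil$ with small $\alpha$ in Theorem 2.3 shows that $H_2(n,n,d)$ has no monotone circuits of size $n^{3-\varepsilon}d^{O(1)}$. This is the monotone circuit form of the hypothesis in [11].

## §3. COMPLEXITY OF DETECTION WITH FIXED NEGATIVE EXAMPLES

The preceding proof chooses $b$ after inspecting the circuit. It thus leaves open whether one can gain by preprocessing the negative examples, or by sampling at random. We now exclude both possibilities for monotone circuits, at a small cost in the bound. Marking is replaced by a counting argument in the manner of Shannon, applied to the part of the circuit that deals with one tuple.

Fix $\varepsilon>0$ and put

$$\gamma=\tfrac16\min(\alpha,\varepsilon),\qquad \ell=2\lceil(r+3)/\gamma\rceil,\qquad t=\lceil2/\gamma\rceil,$$

$$q=N^{-\gamma},\qquad D=\lfloor dN^{-3\gamma}\rfloor,\qquad Q=\lfloor kDN^{-\gamma}\rfloor.$$

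In this section circuits have only the variables $a^i_{yu}$, and terms have no cells. Families are assigned to inputs as before. At each gate we perform Steps 1 and 2, followed by two new steps.

*Step 3′.* While there is a sunflower of $L$ terms with a nontotal kernel, replace it by its kernel. Then delete every total term that contains a nontotal term of the family. The gate *serves* $x$ if a term with row set $x$ remains.

*Step 4′.* Consider each $x$ served by the gate. If at least $Q$ earlier gates serve $x$, delete all terms with row set $x$. Otherwise, while these terms include a sunflower with $D$ members, replace the lexicographically first one by its kernel. The sunflowers so replaced are the *large sunflowers of $x$*.

The procedure has three properties.

(P1) At each gate, the number of nontotal terms plus the number of tuples served is at most $M$. Otherwise, after Step 3′, take all nontotal terms and one term for each tuple served. They contain a sunflower with $L$ members. Its kernel is nontotal, since no two members have the same total row set. This contradicts the completion of Step 3′.

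(P2) A total term present after Step 2 survives Step 3′ exactly when it contains none of the gate's final nontotal terms. This is because every kernel created in Step 3′ contains a final nontotal term.

(P3) The final family has at most $j!\,D^j$ terms with a given total row set and $j$ columns. This is the Erdős–Rado lemma applied to their column sets.

**Definition 3.1.** For a matrix $b$, put $B_z=\{u:b_{zu}=1\}$. Line $z$ is *exceptional* for a large sunflower if fewer than $L$ of its $D$ sets $K_j\setminus K_0$ are disjoint from $B_z$. Given a circuit, let $Z_x$ be the set of lines that are exceptional for some large sunflower of $x$.

**Lemma 3.1.** There is a matrix $b$ such that every $B_z$ has at least $qd/2$ elements, every column belongs to at most $2qk$ of the sets $B_z$, and $|Z_x|\le k/2$ for every circuit and every tuple $x$.

*Proof.* Let the entries of $b$ be one independently with probability $q$. The first two properties have probability $1-o(1)$ by Chernoff's inequality.

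Given a circuit and $x$, list the first $Q$ gates that serve $x$, or all of them if there are fewer. The *record* consists of $x$ and the following data for each listed gate:

— its operation;

— the final nontotal terms of the gate and of its two arguments;

— for each argument, its position in the list if it is listed, or its name if it is an input.

The record determines the terms with row set $x$ at all listed gates, by induction along the list. An unlisted gate that is an argument of a listed one does not serve $x$, and so has no such terms. Candidates with row set $x$ are formed only from nontotal terms and terms with row set $x$. Property (P2) determines which short candidates survive Step 3′, and Step 4′ follows a fixed rule.

In particular, the record determines all large sunflowers of $x$. There are at most $Q(d+1)^\ell$ of them, since each replacement reduces the number of terms.

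By (P1), each listed gate is described by $O(M\log N)$ bits. The number of records, over all circuits and tuples, is therefore $2^{O(QM\log N)}=2^{o(kD)}$.

Fix a record. In one of its large sunflowers, the sets $K_j\setminus K_0$ are disjoint, and each meets $B_z$ with probability at most $q\ell$. So a given line is exceptional for this sunflower with probability at most $2^D(q\ell)^{D-L}\le4^{-D}$. It belongs to $Z_x$ with probability at most $Q(d+1)^\ell4^{-D}\le2^{-D}$.

The lines are independent. Hence $|Z_x|>k/2$ has probability at most $2^k2^{-kD/2}$. The sum over all records is $o(1)$. □

Fix such a matrix $b$.

**Definition 3.2.** Take a random coloring. A *conflict* is a pair $(c,u)$ with $c\in[s]^r$ and $u\in B_{\zeta(c)}$. For each conflict choose $i\in[r]$ independently and uniformly, and put $\beta^i_{c_i,u}=0$. All other bits $\beta$ are one. The *negative test for $b$* is the input $a^i_{yu}=\beta^i_{\kappa_i(y),u}$. The coloring is *thin* if each column is in at most $t$ conflicts.

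Again each tuple $x$ fails on line $z(x)$, so $H_r=0$ on this test. The coloring fails to be thin with probability at most $d(2qs^r)^{t+1}=o(1)$. A term *holds* if it satisfies (a) and (c) of Definition 2.5, with the sets $Z_x$ of Definition 3.1.

**Lemma 3.2.** Fix a circuit. For any short term, the probability that the coloring is thin and the term holds is at least $r^{-t\ell}/4$. For any sunflower replaced in Step 3′ or 4′, the probability that the coloring is thin, the kernel holds, and no member holds is negligible.

*Proof.* Fix a thin coloring, the row set $\rho$ of a term, and a column $u$. Suppose that $\rho$ is nontotal or that $u\notin B_{z(\rho)}$. Then for each conflict $(c,u)$ there is an $i$ such that $\rho$ has no row of color $c_i$ in $a^i$. Choosing such an $i$ in each of the at most $t$ conflicts leaves ones in all rows of $\rho$. Thus

$$\Pr\bigl[a^i_{yu}=1\text{ for all }(i,y)\in\rho\bigr]\ge r^{-t}.\tag{2}$$

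Given the coloring, different columns are independent.

For a short total term $T$, put $Z(T)=Z_\rho\cup\{z:B_z\cap K\ne\varnothing\}$. This set has size at most $k/2+2q\ell k\le2k/3$. With probability at least $1/4$, the coloring is thin and $z(\rho)\notin Z(T)$. Applying (2) to the columns of $K$ gives the first assertion. For a nontotal term only thinness is needed.

Consider a sunflower from Step 3′. Apply Lemma 2.1 with $Z^j=Z(T_j)$, and fix a thin coloring for which $J$ exists. There are at most $t\ell$ conflicts $(c,u)$ with $u\in K_0$. Remove $j$ from $J$ if $T_j$ has a new row $(i,y)$ of color $c_i$ for one of these conflicts. By (i), at most $rt\ell$ indices are removed.

For each remaining $j$, the new rows have ones throughout $K_0$, and (c) is satisfied. By (2), with probability at least $r^{-t\ell}$ all rows of $T_j$ have ones throughout $K_j\setminus K_0$. These events are independent. If one occurs and the kernel holds, the corresponding member holds. The probability that none occurs is negligible.

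Finally, consider a large sunflower of $x$. Its kernel can hold only if $z(x)\notin Z_x$. For a thin coloring with this property, at least $L$ of the sets $K_j\setminus K_0$ are disjoint from $B_{z(x)}$. The same use of (2) bounds the probability of failure by $(1-r^{-t\ell})^L$. □

A *randomized monotone circuit* of size $S$ is a distribution on monotone circuits of size at most $S$. It computes a function if, on each input, it is correct with probability at least $2/3$.

**Theorem 3.3.** Fix $r\ge1$, $\alpha$ and $\varepsilon>0$. Under (1) and for large $N$, there is a matrix $b$ such that every randomized monotone circuit for $H_r(m,k,d)$ with this fixed $b$ has size at least $m^rkd/N^\varepsilon$.

*Proof.* Take $b$ from Lemma 3.1. For the *positive test*, choose $x$ uniformly and put each column in $W$ independently with probability $\delta=N^{2\gamma}/d$. Set $a^i_{x_iu}=1$ for $i\in[r]$, $u\in W$, and set all other variables to zero. Then $H_r=1$ except with probability at most $k(1-\delta)^{qd/2}=o(1)$. Neither test depends on the circuit.

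Consider a deterministic monotone circuit of size $S\le m^rQ/(2M)$, and assign its families. There are $N^{O(1)}$ replacements in all.

Suppose that the output family is not empty. Lemma 3.2 and the first induction in Theorem 2.3 show that the circuit accepts the negative test with probability at least $r^{-t\ell}/4-o(1)$.

Suppose that the output family is empty. By (P1), at least half of all tuples are served by at most $Q$ gates. Fix such an $x$.

If $x\cup W$ contains a candidate deleted in Step 2, it contains a term with more than $\ell/2$ columns from the family of some gate. We have $\delta\le\delta D\le N^{-\gamma}$. By (P1) and (P3), the probability of this event is at most

$$S\sum_{\ell/2<j\le\ell}(M+j!\,D^j)\,\delta^j=O(SMN^{-r-3})=o(1).$$

Outside this event, every node with value one has a term contained in $x\cup W$. Indeed, Step 2 and the deletions in Step 4′ remove no such term, and any other removed term leaves a subset of itself in the family. Since the output family is empty, the circuit rejects the positive test with probability at least $1/2-o(1)$.

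In both cases the circuit errs with probability at least $\eta=r^{-t\ell}/10$ on the even mixture of the two tests.

The number $\eta$ is a constant. The majority of a constant number of independent copies of a randomized monotone circuit is monotone and has error below $\eta$. Some fixing of its random choices then has error below $\eta$ on the mixture. Hence the randomized circuit has size $\Omega(m^rQ/M)$, which exceeds $m^rkdN^{-5\gamma}$ for large $N$. □

**Corollary 3.4.** Fix $r\ge2$, $\alpha$ and $\varepsilon>0$. Under (1) and for large $N$, there is a list $S^-$ of $k$ negative examples for which $\mathrm{HYP}_r$, as a function of $S^+$ alone, requires randomized monotone circuits of size $m^rkd/N^\varepsilon$.

*Proof.* In the reduction of Corollary 2.4, the negative examples depend only on $b$. Apply Theorem 3.3 with $\alpha/2$ and $\varepsilon/2$. □

## §4. MONOTONE COMPLEXITY OF PROGNOSIS

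To give an object $P\subseteq U$ a positive prognosis, one must find a hypothesis in its favor. For fixed $U$ and $P$, this is the following problem.

*Given:* the bits $[p\in X]$, $[v\notin X]$ and $[p\notin Y]$ for $p\in P$, $v\in U\setminus P$, $X\in S^+$, $Y\in S^-$.

*Determine:* is there a hypothesis with a nonempty head contained in $P$?

The three kinds of bits are the three edge sets of the quadripartite graph in [1, §3]. The answer is yes exactly when there are a sublist $A$ of at least two positive examples and a nonempty set $h_0\subseteq P$ such that:

— every member of $A$ contains $h_0$;

— every $v\in U\setminus P$ is absent from some member of $A$;

— no negative example contains $h_0$.

The head is then $\bigcap A$. These conditions are monotone in the given bits. The general problem is NP-complete [1], and we consider polynomial cases.

**Theorem 4.1.** Suppose that those of $|P|$, $|U\setminus P|$, $|S^+|$, $|S^-|$ that are not fixed below lie between $N^\alpha$ and $N$. Up to a factor $(\log N)^{O(1)}$, the monotone complexity of the problem is:

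(a) $|P|\cdot|U\setminus P|\cdot|S^+|$, if $S^-$ is empty;

(b) $|P|^r\cdot|U\setminus P|\cdot|S^+|$, if $|S^-|=r\ge1$ is fixed;

(c) $|S^+|^r\cdot|S^-|\cdot|P|$, if $|U\setminus P|=r\ge2$ is fixed.

*Proof.* We begin with the upper bounds. In (a) it suffices to try the sets $h_0$ with one element, and in (b) those with at most $r$ elements. For $A$ take all examples containing $h_0$. The condition $|A|\ge2$ costs $O(|S^+|)$ gates. In (c) it suffices to try the sublists $A$ with $2\le|A|\le r$, taking $h_0=P\cap\bigcap A$.

For the lower bound in (b), choose disjoint sets $P_1,\dots,P_r\subseteq P$ of size $\lfloor|P|/r\rfloor$. Let the negative examples be the sets $P\setminus P_i$. Identify $P_i$ with the rows of $a^i$, and $U\setminus P$ with the lines of $b$.

Let two positive examples equal $U$, and let each of the others correspond to a column $u$. The example of column $u$ consists of the rows $(i,y)$ with $a^i_{yu}=1$ and the lines $z$ with $b_{zu}=0$.

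The set $h_0$ must meet every $P_i$, and it may be reduced to one element of each. The problem thus becomes $H_r(\lfloor|P|/r\rfloor,|U\setminus P|,|S^+|-2)$. For (a), use the same construction with $r=1$ and omit the negative example.

For (c), write $U\setminus P=\{v_1,\dots,v_r\}$ and identify $P$ with the columns. Row $(i,y)$ gives the positive example $\{u:a^i_{yu}=1\}\cup\{v_j:j\ne i\}$. Any remaining positive examples equal $U\setminus P$. Line $z$ gives the negative example $\{u:b_{zu}=0\}$.

The sublist $A$ must contain an example from each matrix, and it may be reduced to one from each. The problem becomes $H_r(\lfloor|S^+|/r\rfloor,|S^-|,|P|)$.

In all three cases Theorem 2.3 applies with $\alpha/2$. □

When $|P|\le|U|/2$, part (a) matches the prognosis algorithm of [1]. We finish by showing that its factor $|P||U|$ is nearly necessary for monotone circuits even with logarithmically many examples. The proof combines the counting idea of §3 with approximators that depend on single rows, a device taken from [9].

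**Theorem 4.2.** For every $\varepsilon\in(0,1)$ there is $C$ such that, for large $n$, every monotone circuit for $H_1(n,n,\lceil C\log n\rceil)$ has size at least $n^{2-\varepsilon}$. This holds even with a suitable fixed matrix $b$.

*Proof.* Put $\tau=\lceil7/\varepsilon\rceil$, $\delta=2^{-\tau}$, $C=4/\delta$ and $d=\lceil C\log n\rceil$. In this proof let

$$p=n^{-3/\tau},\qquad Q=\lfloor pn/\log^2n\rfloor,\qquad \Lambda=(\log^2n)/p.$$

Let $W\subseteq[d]$ contain each element independently with probability $\delta$. Call a monotone function $f$ on subsets of $[d]$ *heavy* if $\Pr[f(W)=1]\ge n^{-3}$.

The set $W$ is distributed as the intersection of $\tau$ independent uniform sets. If $f$ accepts their intersection, it accepts each of them. So a heavy function accepts a uniform set with probability at least $p$.

Choose the sets $B_1,\dots,B_n$ defining $b$ independently and uniformly, and put $V_z=[d]\setminus B_z$. A given heavy function accepts $V_z$ for fewer than $pn/2$ indices $z$ with probability at most $e^{-pn/8}$. There are $e^{O(Q\log n)}=e^{o(pn)}$ circuits of size at most $Q$ on $d$ variables. Moreover, over both random choices, $W$ misses some $B_z$ with probability at most $n(1-\delta/2)^d\le1/n$. We can therefore fix $b$ with two properties:

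— every heavy function with a monotone circuit of size at most $Q$ accepts $V_z$ for at least $pn/2$ indices $z$;

— $W$ meets every $B_z$ with probability at least $1/2$.

Suppose that a circuit of size $S<nQ/\Lambda$ computes $H_1$ for this $b$. We may assume that its output is a gate. Assign to each node $g$ monotone functions $g_x$, $x\in[n]$, on subsets of $[d]$. For the variable $a_{xu}$, put $g_x(V)=[u\in V]$ and let the other functions be zero. For a constant, let all functions equal that constant.

At a gate, first apply its operation to the functions of its arguments, separately for each $x$. Next replace $g_x$ by zero if it is not heavy, or if $x$ has already been charged $Q$ times. Finally, if at most $\Lambda$ functions remain nonzero, *charge* their indices once. Otherwise replace all $n$ functions by the constant one.

At a gate that does not charge $x$, the final function $g_x$ is constant. Hence every function that is nonzero just before the final step has a monotone circuit of size at most $Q$, and it is heavy.

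Let each row of $a$ be an independent uniform member of the list $V_1,\dots,V_n$. Then $H_1=0$. Except with probability $S(1-p/2)^\Lambda=o(p)$, at every replacement by ones some replaced function $g_x$ already accepts row $x$. On this event, induction shows that a node $g$ has value one whenever some $g_x$ accepts row $x$. A nonzero function at the output would thus make the circuit accept with probability at least $p/2-o(p)>0$. So all functions at the output are zero.

On the other hand, some $x$ is charged fewer than $Q$ times. Its functions are replaced by zero only when they are not heavy. With probability at least $1/2-Sn^{-3}>0$, the set $W$ meets every $B_z$ and is accepted by none of these replaced functions.

Take such a $W$ as row $x$, and let the other rows be zero. By induction, $g_x(W)=1$ at every node with value one. This includes the output, a contradiction.

Thus $S\ge nQ/\Lambda=\Omega(n^{2-6/\tau}/\log^4n)$, which exceeds $n^{2-\varepsilon}$. □

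The function $H_1$ is the Hitting Set problem, so Theorem 4.2 is the monotone circuit form of the conjecture in [10]. By the reduction in Theorem 4.1(a), the same bound holds for prognosis with $|P|=|U\setminus P|=n$, no negative examples, and $\lceil C\log n\rceil+2$ positive examples.

## §5. CONCLUSIONS

The table collects the monotone complexities determined above. Each entry is both an upper and a lower bound, up to a polylogarithmic factor. The number $r$ is fixed, and the remaining sizes are polynomially related.

| Problem | Monotone complexity | Statement |
|---|---|---|
| Existence of a hypothesis | $\lvert S^+\rvert^2\,\lvert S^-\rvert\,\lvert U\rvert$ | Corollary 2.4 |
| Hypothesis with at least $r\ge2$ supporting examples | $\lvert S^+\rvert^r\,\lvert S^-\rvert\,\lvert U\rvert$ | Corollary 2.4 |
| Hypothesis in favor of $P$, no negative examples | $\lvert P\rvert\,\lvert U\setminus P\rvert\,\lvert S^+\rvert$ | Theorem 4.1(a) |
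| The same, $r\ge1$ negative examples | $\lvert P\rvert^r\,\lvert U\setminus P\rvert\,\lvert S^+\rvert$ | Theorem 4.1(b) |
| The same, $r\ge2$ descriptors outside $P$ | $\lvert S^+\rvert^r\,\lvert S^-\rvert\,\lvert P\rvert$ | Theorem 4.1(c) |

The first and third lines correspond to the two algorithms of [1]. By §3, randomization and advance knowledge of the negative examples save at most a factor $N^{o(1)}$ in the first two lines, in the worst case. By §4, the third line remains valid up to a factor $n^\varepsilon$ when $|P|=|U\setminus P|=n$ and $|S^+|$ is a sufficiently large multiple of $\log n$.

These results do not bound the running time of arbitrary algorithms. Within the monotone model, we leave open the exact logarithmic factors, and the case of logarithmically many descriptors for $r\ge2$.

## REFERENCES

1. S. O. Kuznetsov, "Complexity of learning and classification based on a search for set intersection," Nauchno-Tekhnicheskaya Informatsiya, Ser. 2, vol. 25, no. 9, pp. 8–15, 1991.

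2. V. K. Finn, "Plausible inferences and plausible reasoning," Itogi Nauki i Tekhniki, Ser. Teoriya Veroyatnostei, Matematicheskaya Statistika, Teoreticheskaya Kibernetika, vol. 28, pp. 3–84, 1988.

3. S. O. Kuznetsov, "Complexity of learning in concept lattices from positive and negative examples," Discrete Applied Mathematics, vol. 142, pp. 111–125, 2004.

4. M. A. Babin and S. O. Kuznetsov, "Dualization in lattices given by ordered sets of irreducibles," Theoretical Computer Science, vol. 658, pp. 316–326, 2017.

5. D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," J. Symbolic Computation, vol. 9, pp. 251–280, 1990.

6. A. A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions," Dokl. Akad. Nauk SSSR, vol. 281, no. 4, pp. 798–801, 1985.

7. N. Alon and R. B. Boppana, "The monotone circuit complexity of Boolean functions," Combinatorica, vol. 7, pp. 1–22, 1987.

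8. I. Wegener, "Boolean functions whose monotone complexity is of size $n^2/\log n$," Theoretical Computer Science, vol. 21, pp. 213–224, 1982.

9. T. Choudhury, N. Limaye, K. Sreenivasaiah, and S. Srinivasan, "New and improved concrete lower bounds for Orthogonal Vectors," arXiv:2607.23799, 2026.

10. A. Abboud, V. Vassilevska Williams, and J. Wang, "Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs," in: Proc. 27th ACM-SIAM Symposium on Discrete Algorithms, pp. 377–391, 2016.

11. K. Bringmann and B. R. Chaudhury, "Polyline simplification has cubic complexity," in: Proc. 35th International Symposium on Computational Geometry, 2019.

12. A. Haken, "Counting bottlenecks to show monotone P ≠ NP," in: Proc. 36th IEEE Symposium on Foundations of Computer Science, pp. 36–40, 1995.

13. P. Erdős and R. Rado, "Intersection theorems for systems of sets," J. London Math. Soc., vol. 35, pp. 85–90, 1960.
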